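# Cascading Bandits with Two-Level Feedback: Minimax Regret for General Classes of Success Curves

Claude

*Autonomous unpublished manuscript*

***Abstract*—In cascading bandits with two-level feedback, an agent pays to examine the statuses of $K$ independent arms and sees the outcome only of the arm it selects. We let the statuses lie in an arbitrary space, and let the unknown success curves, which map status to expected outcome, lie in an arbitrary known class. Regret over $T$ steps is measured against the optimal adaptive search. We bound it by two parameters of the class at a scale $\delta$: the fat-shattering dimension at a *single level*, $d_\delta$, and a star number $s_\delta$. An algorithm, which is not computationally efficient, achieves regret $\tilde O(\delta T+\sqrt{K\max(1,d_\delta)\min(K,s_\delta)T})$. Suppose the class is closed under monotone 1-Lipschitz recalibration, or is convex and contains the constants. Then a lower bound matches the dependence on $T$ up to logarithms, and sublinear regret is possible exactly when every $d_\delta$ is finite. For monotone single-index curves in dimension $p\ge2$, with an unknown index and link for each arm, the minimax regret is $\tilde\Theta(\min\{T,K\sqrt{pT}\})$. It is $\Omega(T^{2/3})$ if the arms instead share one status.**

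***Index Terms*—Cascading bandits, Pandora's box, minimax regret, scale-sensitive dimensions.**

## I. Introduction

Cascading bandits [2] and their cost-aware version [3] describe how a user equipment measures candidate base stations (BSs) one after another. Cheng, Huang, Shen and Yang [1] added the handover itself as a second action, whose outcome is seen only for the chosen BS. They obtained logarithmic instance-dependent regret when the success probability of each BS is zero below a known signal threshold and constant above it.

Handover success, however, depends on several measured quantities, such as signal strength, load and delay. An operator typically has only qualitative knowledge of this dependence. For instance, success may increase with some unknown weighted sum of the measurements. This paper asks which knowledge is enough to learn the entire policy (whom to measure, when to stop and whom to select), and at what regret.

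The difficulty is the imbalance between the two feedback levels that was identified in [1]. Whether an arm is worth examining depends on its success curve. That curve is sampled only where the arm is selected, and this region depends on the unknown statistics of all other arms.

When examination reveals the value of an arm, the problem is Weitzman's Pandora's box [4]. Its minimax regret is $\tilde\Theta(\sqrt{KT})$ [6], with recent extensions in [7], [8]. For two-level feedback with general statuses, the closest work is that of Belloni, Chen and Wei [9]. They obtain $\tilde O(\sqrt T)$ regret when both the reward and the optimal indices are generalized linear with known links. They also allow a shared request context, which we do not. With zero costs our problem is a contextual bandit. The general regression-based bounds [10], [11] then depend on the metric entropy of the curves, and give $T^{2/3}$ once the link is an arbitrary monotone function. Arm-specific isotonic and single-index curves are studied in [12], [13] with a shared context.

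This paper makes three contributions. First, we give a regret bound for every class of success curves. Its main parameter is the $V_\gamma$-dimension of Alon, Ben-David, Cesa-Bianchi and Haussler [14], which at scale $\delta$ can be smaller than the fat-shattering dimension by a factor of order $1/\delta$. Second, for classes that are closed under recalibration, or are convex and contain the constants, we show that this dimension determines the minimax rate in $T$ up to logarithms. For recalibration-closed classes of bounded dimension, a star number also determines the rate in $K$. Finally, we show that independence of the arms is essential: for convex classes containing the constants, a shared status brings the full fat-shattering dimension into the lower bound.

## II. Two-Level Model with General Success Curves

There are $K\ge2$ arms and a known horizon $T\ge2$. At step $t$, arm $i$ has a status $X_{i,t}\sim\nu_i$ in a space $\mathcal X$ and an outcome $Y_{i,t}\in[0,1]$ with
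$$\mathbb E[Y_{i,t}\mid X_{i,t}=x]=q_i(x).$$
It also has a cost $C_{i,t}\in[0,1]$ with mean $c_i$, independent of $(X_{i,t},Y_{i,t})$. These triples are independent across arms and i.i.d. over time. The agent knows only that each *success curve* $q_i$ belongs to a given class $\mathcal F$ of functions $\mathcal X\to[0,1]$. As usual in learning theory, we assume that the sets constructed below are measurable. This is automatic for countable $\mathcal X$.

In each step, the agent adaptively examines distinct arms, paying their costs and observing their statuses and costs. It then selects at most one examined arm, and observes and collects the outcome of that arm only. The net reward $r_t$ is the collected outcome minus the costs paid. Let $r^*$ be the supremum of the expected net reward over all adaptive one-step rules that know the statistics. The regret is
$$R(T):=Tr^*-\mathbb E\Big[\sum_{t=1}^Tr_t\Big].$$
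The minimax regret $R^*(T)$ is the infimum over algorithms of the supremum of $R(T)$ over instances. The model of [1] corresponds to the curves $q\,\mathbb 1(x\ge\gamma)$ with $\gamma$ known.

**Definition 1** *Let $\delta>0$.*

- *Points $x_1,\dots,x_n$ are $\delta$-shattered around $u_1,\dots,u_n$ if, for every $J\subseteq[n]$, some $f\in\mathcal F$ has $f(x_j)\ge u_j+\delta$ for $j\in J$ and $f(x_j)\le u_j-\delta$ for $j\notin J$. The supremum of such $n$ is $\mathrm{fat}_\delta$.*
- *The level dimension $d_\delta$ is the same supremum under the restriction $u_1=\dots=u_n$.*
- *The star number $s_\delta$ is the supremum of $n$ for which there are points $x_j$, curves $f_j\in\mathcal F$ and real numbers $u_j$, $j\in[n]$, with $f_j(x_j)\ge u_j+\delta$ and $f_j(x_k)\le u_j-\delta$ for all $k\ne j$.*

The level dimension is the $V_\gamma$-dimension of [14]. The number $s_\delta\ge1$ is a one-sided variant of the star numbers in [15], [16]. Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants unless stated otherwise, and a tilde also hides logarithms.

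## III. Optimal Offline Policy

A *list* $I$ is a finite sequence of distinct entries $(i,S)$, where $i$ is an arm and $S\subseteq\mathcal X$. An arm may appear several times, provided that its sets increase along the list. At entry $(i,S)$, the agent examines arm $i$ unless it has already done so. If $X_i\in S$, the arm *fires*: it is selected and the step ends.

Every list ends with the entry $(0,\mathcal X)$. Arm $0$ is a dummy with a constant status, zero cost and zero outcome, and it represents selecting nothing.

The following is Weitzman's rule [4] in list form, with the proof of [5].

**Theorem 1** *Suppose that every $q_i$ has finite range. Let $\sigma_i$ solve $\mathbb E(q_i(X_i)-\sigma_i)^+=c_i$, with $\sigma_i=1$ if $c_i=0$. Create an entry $(i,\{q_i\ge u\})$ for each $u>0$ that is either $\sigma_i$ or a value of $q_i$ below $\sigma_i$. Sort the entries by decreasing $u$ and delete repetitions. The resulting list is optimal, and each of its entries satisfies $\nu_i(S)\ge c_i$.*

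*Proof:* Let $V_i=q_i(X_i)$, and let $O_i\ge A_i$ indicate that arm $i$ is examined and selected, respectively. Under any rule, $O_i$ is independent of $(X_i,C_i)$. The expected net reward is therefore
$$\sum_i\mathbb E[A_iV_i-O_i(V_i-\sigma_i)^+]\le\sum_i\mathbb E[A_i\min(V_i,\sigma_i)]\le\mathbb E\max_i\,(\min(V_i,\sigma_i))^+ .$$
The list selects an examined arm at once if $V_i\ge\sigma_i$, so the first inequality is tight. Arm $i$ would first fire at $u=\min(V_i,\sigma_i)$ when this is positive, so the second is tight. Finally, $c_i\le\nu_i(q_i\ge\sigma_i)$ when $\sigma_i>0$. ∎

Now consider a list from the viewpoint of one arm. Run $I$ as though arm $i$ never fired. The *section* $Z_i$ is the last set of arm $i$ passed in this run, and $Z_i=\bot$ if there is none. It is independent of $X_i$. In the real run, arm $i$ is examined exactly when $Z_i\neq\bot$, and is selected exactly when $X_i\in Z_i$.

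Let $Q^{I,\mu}(i,S)$ be the probability that $Z_i=S$ when the statuses have laws $\mu=(\mu_i)_i$. For any vector $Q$ indexed by entries, put
$$o_i(Q):=\sum_SQ(i,S),\qquad w_i(Q,x):=\sum_{S\ni x}Q(i,S).$$
For $Q=Q^{I,\mu}$, these are the probability of examining arm $i$ and the probability of selecting it given $X_i=x$. Exactly one of the arms $0,\dots,K$ is selected, so the expected net reward of $I$ is
$$1-\langle Q^{I,\nu},\ell\rangle,\qquad \ell(i,S):=c_i+\int_S(1-q_i)\,d\nu_i. \tag{1}$$

There are too many lists to learn them individually, but by (1) it suffices to learn about their sections. Axis-parallel sections play a similar role in uniform convergence under product measures [17], [18].

## IV. Online Algorithm

### A. Online Algorithm

We use two known facts. The first is the one-inclusion bound [19], in its form for partial concepts [20]. The second follows from Bernstein's inequality and $2\sqrt{xy}\le x+y$.

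**Fact 1** *Consider a class of partially defined binary functions that shatters at most $d$ points. There is a rule mapping labeled samples to subsets of $\mathcal X$ with the following property. For every $h$ in the class and every finitely supported law on the domain of $h$, the output on $n$ i.i.d. points labeled by $h$ has expected error at most $d/(n+1)$.*

**Fact 2** *Let $\hat y$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $y$. For $0<a\le1/2$ and $L>0$, we have $|\hat y-y|\le ay+L/(an)$ with probability at least $1-2e^{-L}$.*

Fix $\delta$ with $d_\delta<\infty$, and put $d=\max(1,d_\delta)$ and $s=\min(K,s_\delta)$. For a sufficiently large absolute constant $C_0$, let
$$L=\lceil C_0d\log^3T\rceil,\quad B=\big\lceil\sqrt{LT/K}\big\rceil,\quad \epsilon=\frac{144L}{B},\quad \eta=\sqrt{\frac{L}{KsT}}.$$
If $T<10^6KL$, the algorithm stays idle, with regret at most $T\le10^3\sqrt{KLT}$. We assume otherwise from now on. Then $B\ge1000L$, $\epsilon\le1/6$ and $2KB\le T$.

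**Preparation.** All arms are processed in parallel, and none is selected. Arm $i$ is examined until the running sum of $\max(C_{i,t},1/K)$ reaches $B$. Call these $n_i$ examinations its *first batch*, and put
$$\kappa_i:=B/n_i\in[1/K,1].$$
The arm is then examined $n_i$ more times. Given $n_i$, the statuses in the first batch are i.i.d., since they are independent of the costs.

**Dictionary of sections.** From its first batch we build a finite family $\mathcal S_i$ for each arm. We drop the index $i$ in the construction. Let $M\in[T,2T)$ be a power of two, and let $v_m=m/M$ for $1\le m<M$.

1. *Classifiers.* At level $m$, each $f\in\mathcal F$ defines a partial function, equal to $1$ where $f\ge v_m+\delta$ and to $0$ where $f\le v_m-\delta$. Apply the rule of Fact 1 for this class to every $3d$-tuple of sample points, with every labeling. Let $\mathcal H_m$ consist of $\emptyset$ and all majority votes of $\lceil18\log(2T)\rceil$ such outputs.

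2. *Binary search.* Given $h_u\in\mathcal H_u$ for every $u$, define $b(x)\in\{0,\dots,M-1\}$ by repeatedly halving this range. If $u$ is the least element of the upper half, keep the upper half when $x\in h_u$, and otherwise keep the lower half. The set $\{b\ge m\}$ depends only on the at most $\log_2M$ classifiers on the path from the root of the search tree to node $m$.

3. *Envelopes.* Let $\mathcal P=\{1,\frac12,\frac14,\dots\}\cap[\kappa,1]$ and $U_1=\mathcal X$. For $\theta\in\mathcal P\setminus\{1\}$, let $U_\theta$ be the union of the sets $\{f\ge v+\delta\}$ over all $f\in\mathcal F$ and real $v$ such that at most $\theta n$ sample points have $f>v-\delta$.

The dictionary $\mathcal S$ consists of $\emptyset$ and all sets $\{b\ge m\}\cap U_\theta$. Each $S\in\mathcal S$ receives the weight
$$\lambda(S):=\min\{\theta\in\mathcal P:S\subseteq U_\theta\}.$$
The members of $\mathcal H_m$ are specified by $\exp(O(d\log^2T))$ choices of sample indices and labels. Hence $\log|\mathcal S_i|=O(d\log^3T)$, and for large $C_0$,
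$$|\mathcal S_i|\le e^LT^{-4}. \tag{2}$$
For the dummy arm, set $\mathcal S_0=\{\mathcal X\}$ and $\lambda_0(\mathcal X)=1$.

Step 1 is the compression scheme of [20], [21], applied to unlabeled data in the manner of [22]. Step 2, which resembles the tree reductions of [23], makes the sets at different levels nested while keeping their descriptions short.

**Online phase.** Let $N_{i,t}\ge n_i$ count the examinations of arm $i$ after its first batch and before step $t$. Let $\hat\nu_{i,t}$ be the empirical law of those statuses. The confidence set $\mathcal C_t$ consists of all $\mu$ with
$$|\mu_i(S)-\hat\nu_{i,t}(S)|\le\epsilon\mu_i(S)+\frac{L}{\epsilon N_{i,t}}\qquad(i\in[K],\ S\in\mathcal S_i).$$
A pair $(I,\mu)$ is *admissible* at step $t$ if $\mu\in\mathcal C_t$ and every non-dummy entry $(i,S)$ of $I$ satisfies
$$S\in\mathcal S_i,\qquad \kappa_i\le2(\mu_i(S)+1/K). \tag{3}$$
Let $\Omega_t$ be the convex hull of the vectors $Q^{I,\mu}$ of admissible pairs. It is nonempty. It is also compact, since there are finitely many lists and $\mu_i$ matters only on the finitely many cells generated by $\mathcal S_i$. Define
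$$D(P,Q):=\sum_{i,S}\lambda_i(S)\Big[P(i,S)\log\frac{P(i,S)}{Q(i,S)}-P(i,S)+Q(i,S)\Big].$$

---

**Algorithm 1** Mirror Descent over Sections

**Input:** $\mathcal F$, $\delta$, $T$.

**Initialization:** Run the preparation, build the dictionaries, and set $\tilde Q_t\equiv e^{-L}$ for the first remaining step.

**For** each remaining step $t$:

1. Choose $Q_t\in\arg\min_{Q\in\Omega_t}D(Q,\tilde Q_t)$. Write $Q_t=\mathbb E_{(I,\mu)\sim\rho_t}Q^{I,\mu}$, where $\rho_t$ is a law on admissible pairs.
2. Draw $(I_t,\mu)\sim\rho_t$ and run $I_t$. Let $O_{i,t}$ and $A_{i,t}$ indicate examination and selection.
3. Let $\bar o_{i,t}$ and $\bar w_{i,t}(x)$ be the $\rho_t$-averages of
$$\bar o_i^I:=\max_{\mu'\in\mathcal C_t}o_i(Q^{I,\mu'}),\qquad \bar w_i^I(x):=\max_{\mu'\in\mathcal C_t}w_i(Q^{I,\mu'},x).$$
4. Reading ratios with zero denominator as zero, set
$$\hat\ell_t(i,S)=\frac{O_{i,t}C_{i,t}}{\bar o_{i,t}}+\frac{A_{i,t}(1-Y_{i,t})\mathbb 1(X_{i,t}\in S)}{\bar w_{i,t}(X_{i,t})}.$$
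5. Set $\tilde Q_{t+1}(i,S)=Q_t(i,S)\exp(-\eta\hat\ell_t(i,S)/\lambda_i(S))$.

---

Mirror descent over a confidence set, with upper bounds in the denominators, follows the occupancy-measure method of [24]. Weighted entropy is used for multi-scale learning in [25].

### B. Regret Upper Bound

**Theorem 2** *For every class $\mathcal F$ and every $\delta\in(0,1/2]$ with $d_\delta<\infty$, Algorithm 1 satisfies, on every instance of Section II,*
$$R(T)=O\Big(\delta T\log K+\sqrt{K\max(1,d_\delta)\min(K,s_\delta)\,T}\;\log^{5/2}T\Big).$$

The proof has three parts. Part I shows that the dictionaries contain a nearly optimal list. Part II controls the error caused by the unknown status laws. Part III combines them with the mirror descent analysis.

**Part I: Analyzing the dictionaries.** We first show that the envelopes are small.

**Lemma 1** *For each arm and each $\theta\in\mathcal P$, we have $\mathbb E[\nu(U_\theta)\mid n]\le3s\theta$.*

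*Proof:* The claim is trivial if $\theta=1$. It is also trivial if $s=K$, since $\theta\ge1/K$. Otherwise, extend the sample $x_1,\dots,x_n$ by an independent point $x_{n+1}$. Call an index $j\le n+1$ *exposed* if some pair $(f_j,u_j)$ has $f_j(x_j)\ge u_j+\delta$, while $f_j(x_k)>u_j-\delta$ for at most $\theta n$ indices $k\ne j$. Then $x_{n+1}\in U_\theta$ exactly when $n+1$ is exposed.

Join each exposed $j$ to the exposed indices among these exceptional $k$. The resulting graph has average degree at most $2\theta n$. Each of its independent sets is a star in the sense of Definition 1. By Turán's theorem, at most $s_\delta(2\theta n+1)$ indices are exposed. Exchangeability and $\theta n\ge B\ge1$ give the claim. ∎

**Lemma 2** *There are a number $\Delta=O((\delta+1/T)\log K)$ and an event $\mathcal G$, determined by the first batches and of probability $1-O(T^{-2})$, on which the following hold for every arm.*

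1. *$c_i\le2\kappa_i$ and $\kappa_i\le2(c_i+1/K)$.*
2. *There is $\tilde q_i:\mathcal X\to[0,1]$ of finite range with $|\tilde q_i-q_i|\le\Delta+e_i$, where $e_i\ge0$ and $\int e_i\,d\nu_i\le L/n_i$.*
3. *For every $u>0$, the set $S=\{\tilde q_i\ge u\}$ belongs to $\mathcal S_i$ and satisfies $\lambda_i(S)\le8\nu_i(S)+16\kappa_i$.*

*Proof:* Drop the index $i$. The mean $\bar c$ of $\max(C,1/K)$ lies in $[c,c+1/K]$. Apply Fact 2 with $a=1/4$ to all sample sizes up to $T$. The sum at stopping lies in $[B,B+1)$ and $B\ge1000L$, so $B/2\le n\bar c\le2B$. This proves claim 1.

*One level.* Say that a set *errs at level $m$* on $x$ if it omits $x$ although $q(x)\ge v_m+\delta$, or contains $x$ although $q(x)\le v_m-\delta$. Consider the sample points with $|q-v_m|\ge\delta$. By Fact 1, for every law on these points, some labeled $3d$-tuple yields error at most $1/3$. By the minimax theorem, some mixture of tuples errs with probability at most $1/3$ on each point. By Hoeffding's inequality, a majority of $\lceil18\log(2T)\rceil$ draws from this mixture errs on a given point with probability at most $1/(2T)$. Hence some $h_m\in\mathcal H_m$ errs on no sample point. If there are no points to consider, take $h_m=\emptyset$.

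A fixed choice of indices and labels specifies a set that is independent of at least $n/2$ sample points. The probability that this set errs on mass greater than $\xi$, but on no sample point, is at most $e^{-\xi n/2}$. Take $\xi=L/(n\log_2M)$ and a union bound over choices, levels and arms. For large $C_0$, with probability at least $1-T^{-2}$, every $h_m$ errs on mass at most $\xi$.

*All levels.* Let $b$ be the binary search built from these $h_m$. If $b(x)<m$, then $x\notin h_u$ for some $u\le m$ on the path to $m$. If $b(x)\ge m$, then $x\in h_u$ for some $u\ge m$ on that path. Thus $\{b\ge m\}$ errs at level $m$ only where one of these $h_u$ errs at its own level. Its error mass is at most $L/n\le\kappa$.

Put $g(v)=\nu(q>v)+\kappa$. By Fact 2 with $a=1/2$, we may include in $\mathcal G$ the event that, for every $m$, at most $2g(v_m-\delta)n$ sample points have $q>v_m-\delta$. Let $\theta_m$ be the least element of $\mathcal P$ that is at least $\min\{1,2g(v_m-\delta)\}$. Then
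$$\theta_m\le4g(v_m-\delta),\qquad U_{\theta_m}\supseteq\{q\ge v_m+\delta\}.$$
The sets $G_m:=\{b\ge m\}\cap U_{\theta_m}$ therefore decrease in $m$, and each errs at its level on mass at most $L/n$.

Let $e(x)$ be $1/M$ times the number of levels $m$ at which $G_m$ errs on $x$. Then $\int e\,d\nu\le L/n$. Counting the levels below $q(x)-\delta$ and below $q(x)+\delta$ gives
$$\Big|\frac1M\#\{m:x\in G_m\}-q(x)\Big|\le\delta+\frac1M+e(x). \tag{4}$$

*Discarding levels.* Call $m$ *good* if $g(v_m-\delta)\le2g(v_m+\delta)$, and *bad* otherwise. The function $\log_2g$ is nonincreasing and falls by at most $\log_2(1+K)$ in total. The intervals $(v_m-\delta,v_m+\delta]$ cover any point at most $\lceil2\delta M\rceil$ times. Hence at most $\lceil2\delta M\rceil\log_2(1+K)$ levels are bad.

Let $\tilde q(x)$ be the largest $v_m$ with $m$ good and $x\in G_m$, or $0$ if there is none. It differs from the normalized count in (4) by at most $1/M$ times the number of bad levels. This proves claim 2.

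For $u>0$, the set $\{\tilde q\ge u\}$ is either empty, with weight at most $2\kappa$, or equal to $G_m$ for a good $m$. In the latter case,
$$\lambda(G_m)\le\theta_m\le8g(v_m+\delta)\le8(\nu(G_m)+2\kappa).$$
This proves claim 3. ∎

On $\mathcal G$, let $I^*$ be the list that Theorem 1 gives for the curves $\tilde q_i$, and let $Q^*=Q^{I^*,\nu}$.

**Lemma 3** *On $\mathcal G$, the pair $(I^*,\nu)$ satisfies (3), the true expected net reward of $I^*$ is at least $r^*-2\Delta-8L/B$, and $\sum_{i,S}\lambda_i(S)Q^*(i,S)\le73$.*

*Proof:* Condition (3) follows from Lemma 2 and the inequality $\nu_i(S)\ge c_i$ of Theorem 1.

Consider a rule with nonnegative expected net reward under either $q$ or $\tilde q$. Its examination probabilities $o_i$ satisfy $\sum_io_ic_i\le1$, and hence $\sum_io_i\kappa_i\le4$. Selection implies examination, and examination of arm $i$ is independent of $X_i$. Switching between $q$ and $\tilde q$ thus changes the expected reward of the rule by at most
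$$\Delta+\sum_io_iL/n_i\le\Delta+4L/B.$$
Apply this to $I^*$ and to rules whose value approaches $r^*$. The optimality of $I^*$ under $\tilde q$ gives the second assertion.

Finally, $\sum_{i,S}\nu_i(S)Q^*(i,S)\le1$, since this is a sum of selection probabilities. Claim 3 of Lemma 2 bounds the weighted sum by $8+16\cdot4$, and the dummy arm adds at most $1$. ∎

**Part II: Analyzing the confidence sets.** Errors in the status laws could accumulate along a long list. A conservation identity shows that they do not.

**Lemma 4** *Suppose that $\mathcal G$ holds and $\nu\in\mathcal C_t$. For an admissible pair $(I,\mu)$, let $o_j=o_j(Q^{I,\nu})$. Then*
$$\sum_{i=0}^K\Big[c_i\big(\bar o_i^I-o_i(Q^{I,\mu})\big)+\int\big(\bar w_i^I(x)-w_i(Q^{I,\mu},x)\big)\nu_i(dx)\Big]=O\Big(\epsilon+\frac L\epsilon\sum_{j=1}^K\frac{o_j}{N_{j,t}}\Big).$$

*Proof:* Put $\alpha=3\epsilon\le1/2$ and $\beta_j=3L/(\epsilon N_{j,t})\le\kappa_j/48$. By the triangle inequality, every $\mu'\in\mathcal C_t$ satisfies
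$$|\mu_j'(S)-\nu_j(S)|\le\alpha\nu_j(S)+\beta_j\qquad(S\in\mathcal S_j). \tag{5}$$

Write $I=((i_k,S_k))_{k\le n}$, where entry $n$ is the dummy. Let $J_k$ be the set of arms that appear before entry $k$. Let $y_{j,k}$ be the $\nu_j$-mass of the last set of arm $j$ before entry $k$, or $0$ if there is none. Entry $k$ newly covers the mass $a_k=\nu_{i_k}(S_k)-y_{i_k,k}$, and $a_n=1$. Define
$$\pi_k^\pm=\prod_{j\in J_k\setminus\{i_k\}}\max\big\{0,\ 1-y_{j,k}\pm(\alpha y_{j,k}+\beta_j)\big\}.$$
Below, $j$ ranges over the real arms in $I$, and $k_j$ is the first entry of arm $j$.

Under any $\mu'\in\mathcal C_t$, the probability that no arm other than $i_k$ would fire before entry $k$ lies in $[\pi_k^-,\pi_k^+]$, by (5). This probability equals $w_{i_k}(Q^{I,\mu'},x)$ for each $x$ newly covered by entry $k$. For $k=k_j$, it equals $o_j(Q^{I,\mu'})$. The left side of the lemma is therefore at most $W+\sum_jc_j\omega_j$, where
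$$W=\sum_{k\le n}a_k(\pi_k^+-\pi_k^-),\qquad \omega_j=\pi_{k_j}^+-\pi_{k_j}^-.$$

Let $\Phi_k^\pm$ be the products defining $\pi_k^\pm$, taken over all of $J_k$. Then $\Phi_1^\pm=1$ and $\Phi_n^\pm=\pi_n^\pm$. Let $\beta'_k=\beta_{i_k}$ if $k$ is the first entry of its arm, and $\beta'_k=0$ otherwise. Only one factor changes at each entry, so for $k<n$,
$$\Phi_k^+-\Phi_{k+1}^+=\pi_k^+\big((1-\alpha)a_k-\beta'_k\big),\qquad \Phi_k^--\Phi_{k+1}^-\le\pi_k^-\big((1+\alpha)a_k+\beta'_k\big).$$
Sum over $k$ and put $\Gamma=\sum_j\beta_j\pi_{k_j}^+$. This gives
$$(1-\alpha)\sum_{k\le n}a_k\pi_k^+\le1+\Gamma,\qquad(1+\alpha)\sum_{k\le n}a_k\pi_k^-\ge1-\Gamma.$$
Consequently,
$$W\le\frac{2(\alpha+\Gamma)}{1-\alpha^2}\le\Lambda:=3(\alpha+\Gamma).$$
Apply the same argument to the list cut just before entry $k_j$ and ended with the dummy. Its dummy term is $\omega_j$, so $\omega_j\le\Lambda$ as well.

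Conditions (3) and (5) imply $\kappa_j\le4(a_{k_j}+1/K)$. Hence
$$\sum_j\kappa_j\omega_j\le4(W+\Lambda)\le8\Lambda.$$
Since $\pi_{k_j}^+\le o_j+\omega_j$ and $\beta_j\le\kappa_j/48$, we get $\Gamma\le\sum_j\beta_jo_j+\Lambda/6$. It follows that $\Lambda\le6(\alpha+\sum_j\beta_jo_j)$. Finally, $c_j\le2\kappa_j$ gives $W+\sum_jc_j\omega_j\le17\Lambda$. ∎

**Part III: Putting together.** The preparation lasts at most $2KB$ steps. By Wald's identity, $c_i\mathbb E[n_i]\le B+1$, so its regret is $O(KB)$.

Let $\tau$ be the first online step with $\nu\notin\mathcal C_t$, or $T+1$ if there is none. The statuses of an arm observed after its first batch are i.i.d. and independent of its dictionary. Fact 2, (2) and a union bound over arms, sets and sample sizes give $\mathbb P(\tau\le T)\le2T^{-2}$. One step has regret at most $K+1$. Thus the failure of $\mathcal G$ and the steps $t\ge\tau$ contribute $O(1)$ in total.

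Now work on $\mathcal G$ at an online step $t<\tau$. This event is determined by the past, and on it $Q^*\in\Omega_t$ by Lemma 3. Write $\mathbb E_t$ for expectation given the past. Let $P_t=\mathbb E_{\rho_t}Q^{I,\nu}$ be the true law of the sections, and abbreviate $o_i=o_i(P_t)$ and $w_i=w_i(P_t,\cdot)$. Then $o_i\le\bar o_{i,t}$ and $w_i\le\bar w_{i,t}$, so
$$\mathbb E_t\hat\ell_t(i,S)=c_i\frac{o_i}{\bar o_{i,t}}+\int_S(1-q_i)\frac{w_i}{\bar w_{i,t}}\,d\nu_i\le\ell(i,S).$$
This formula also shows that $\langle P_t,\ell\rangle-\mathbb E_t\langle Q_t,\hat\ell_t\rangle$ equals
$$\sum_i\Big[c_i\frac{o_i}{\bar o_{i,t}}\big(\bar o_{i,t}-o_i(Q_t)\big)+\int(1-q_i)\frac{w_i}{\bar w_{i,t}}\big(\bar w_{i,t}-w_i(Q_t,\cdot)\big)\,d\nu_i\Big].$$
The ratios are at most one and the differences are nonnegative. Averaging Lemma 4 over $\rho_t$ therefore yields
$$\langle P_t-Q^*,\ell\rangle\le\mathbb E_t\langle Q_t-Q^*,\hat\ell_t\rangle+O\Big(\epsilon+\frac L\epsilon\,\mathbb E_t\sum_{j=1}^K\frac{O_{j,t}}{N_{j,t}}\Big). \tag{6}$$
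Each examination increases $N_{j,t}\ge2$ by one, so $\sum_t\sum_jO_{j,t}/N_{j,t}\le K\log T$.

The Pythagorean inequality for Bregman projections gives $D(Q^*,Q_t)\le D(Q^*,\tilde Q_t)$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we obtain
$$\langle Q_t-Q^*,\hat\ell_t\rangle\le\frac{D(Q^*,\tilde Q_t)-D(Q^*,\tilde Q_{t+1})}{\eta}+\frac\eta2\sum_{i,S}\frac{Q_t(i,S)\hat\ell_t(i,S)^2}{\lambda_i(S)}. \tag{7}$$
By Lemma 3 and (2), the initial divergence is at most $73L+1$.

For the last sum in (7), we have
$$\mathbb E_t\hat\ell_t(i,S)^2\le\frac{2c_i}{\bar o_{i,t}}+2\int_S\frac{d\nu_i}{\bar w_{i,t}}.$$
The first term contributes at most $4$ per arm, because $\lambda_i(S)\ge\kappa_i\ge c_i/2$ and $o_i(Q_t)\le\bar o_{i,t}$. For the second term, the sets of weight $\theta$ lie in $U_{i,\theta}$ and $w_i(Q_t,\cdot)\le\bar w_{i,t}$, so these sets contribute at most $2\nu_i(U_{i,\theta})/\theta$. The dummy arm contributes at most $2$. The conditional expectation of the sum is thus at most
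$$2+4K+2\sum_{i=1}^K\sum_{\theta\in\mathcal P_i}\frac{\nu_i(U_{i,\theta})}{\theta}.$$
By Lemma 1, this quantity has expectation $O(Ks\log K)$.

Sum (6) and (7) over $t<\tau$ and take expectations. Together with (1) and Lemma 3, this gives
$$R(T)=O\Big(KB+\Delta T+\frac{LT}B+\epsilon T+\frac{KL\log T}\epsilon+\frac L\eta+\eta TKs\log K\Big).$$
Each of $KB$, $LT/B$, $\epsilon T$ and $KL/\epsilon$ is $O(\sqrt{KLT})$. The last two terms are $O(\sqrt{KsLT}\log K)$. Since $K\le T$ and $L=O(d\log^3T)$, Theorem 2 follows. ∎

### C. Regret Lower Bound

The lower bounds need a class in which large variations can be scaled down.

**Definition 2** *The class $\mathcal F$ is closed under recalibration if $\phi\circ f\in\mathcal F$ for every $f\in\mathcal F$ and every nondecreasing 1-Lipschitz map $\phi:[0,1]\to[0,1]$.*

For comparison, we also consider the *shared-status model*, in which $X_{1,t}=\dots=X_{K,t}$ and the outcomes are independent given this status.

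**Theorem 3** *Let $\delta\in(0,1/2]$. The following hold even when all costs are zero.*

*(a) If $\mathcal F$ is closed under recalibration, or is convex and contains all constants in $[0,1]$, then*
$$R^*(T)=\Omega\big(\min\{\delta T,\sqrt{Kd_\delta T}\}\big).$$

*(b) If $\mathcal F$ is closed under recalibration, then*
$$R^*(T)=\Omega\big(\min\{\delta T,\sqrt{K\min(K,s_\delta)T}\}\big).$$

*(c) If $\mathcal F$ is convex and contains all constants in $[0,1]$, then the minimax regret in the shared-status model is $\Omega(\min\{\delta T,\sqrt{K\,\mathrm{fat}_\delta\,T}\})$.*

All three parts follow from one change-of-measure argument in the style of [26].

**Lemma 5** *Fix distinct points $x_1,\dots,x_n$, a number $\zeta_0\in(0,1/8]$, and a partition of the cells $[K]\times[n]$ into $n$ groups of size $K$. Suppose that, for every $\zeta\in(0,\zeta_0]$ and every set $H$ with at most one cell per group, there are $q_i\in\mathcal F$ with*
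$$q_i(x_j)=\tfrac12+\zeta\,\mathbb 1((i,j)\in H)\quad\text{for all }i,j.$$
*Then $R^*(T)=\Omega(\min\{\zeta_0T,\sqrt{KnT}\})$. If the groups are $[K]\times\{j\}$, the same bound holds in the shared-status model, even with $\frac12$ replaced by baselines in $[\frac14,\frac34]$ that depend on $j$.*

*Proof:* Use zero costs, Bernoulli outcomes and statuses uniform on the $n$ points. Reveal all statuses to the agent, and call cell $(i,j)$ *displayed* when $X_i=x_j$. Independently for each group, put no cell in $H$ with probability $0.9$, and otherwise put in one uniformly chosen cell.

Given $H$, some cell of $H$ is displayed with probability at least $1-e^{-|H|/n}\ge0.63|H|/n$, in either model. On average, the optimal policy therefore earns at least $0.063\,\zeta T$ above the baseline.

Let $T_z$ count the selections of cell $z$. Fix $H$ outside the group of $z$. Let $\mathbb E_0$ refer to that group contributing no cell, and $\mathbb E_z$ to it contributing $z$. The Kullback–Leibler divergence of the first law of histories from the second is at most $10\zeta^2\mathbb E_0T_z$. Given the past, the probability of selecting $z$ is the same under both laws and is at most $1/n$. Pinsker's inequality gives
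$$\mathbb E_zT_z\le\mathbb E_0T_z+\frac{\zeta T}{n}\sqrt{5\,\mathbb E_0T_z}.$$

Let $\bar T_z$ be the average of $\mathbb E_0T_z$ over the other groups. Each group is empty with probability $0.9$, so $\sum_z\bar T_z\le T/0.9$. By Jensen's and the Cauchy–Schwarz inequalities, the expected number of selections in $H$ is at most
$$\frac1{10K}\sum_z\Big(\bar T_z+\frac{\zeta T}{n}\sqrt{5\bar T_z}\Big)\le\frac T{18}+0.24\,\zeta T\sqrt{\frac T{Kn}}.$$
For $\zeta=\min\{\zeta_0,0.01\sqrt{Kn/T}\}$, this is at most $0.058\,T$. The average regret is then at least $\zeta T/200$. ∎

*Proof of Theorem 3:* Take $\zeta_0=\delta/4$.

For (a), take any finite set that is $\delta$-shattered around a common level $v$, and use the groups $[K]\times\{j\}$. If $\mathcal F$ is closed under recalibration, compose the shattering functions with
$$\phi(y)=\tfrac12+\min\{\zeta,(y-v+\delta)^+\}.$$

For convex classes, suppose that points are shattered around $u=(u_j)_j$. For each $a\in\mathbb R^n$, the shattering function $f$ chosen according to the signs of $a$ satisfies $\langle a,f-u\rangle\ge\delta\|a\|_1$. By separation, the convex hull of the shattering functions, restricted to the points, contains $u+[-\delta,\delta]^n$. When $u\equiv v$, averaging with the constant $1-v$ gives the cube $\frac12+[-\delta/2,\delta/2]^n$, and Lemma 5 proves (a). For general $u$, averaging with the constant $\frac12$ gives a cube of the same size with center in $[\frac14,\frac34]^n$, and Lemma 5 proves (c).

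For (b), let $K'$ be the largest power of two that is at most $K$. Give the surplus arms the curve $0$, so that they can be ignored. Take a star of $n$ points, where $n$ is the largest power of two that is at most $\min(K',s_\delta)$. Let each group consist of all cells of $K'/n$ arms. Each arm then has at most one cell in $H$. Its curve is either the constant $\frac12$ or $\phi\circ f_j$ with $v=u_j$, and Lemma 5 applies. ∎

**Corollary 1** *Under the hypothesis of Theorem 3(a), let $\delta_T=\inf\{\delta>0:Kd_\delta\le\delta^2T\}$. Then*
$$\Omega(\delta_TT)\le R^*(T)\le O\big(\sqrt K\,\delta_TT\log^{5/2}T\big).$$
*For fixed $K$, we have $R^*(T)=o(T)$ if and only if every $d_\delta$ is finite.*

*If $\mathcal F$ is closed under recalibration and $\bar d=\sup_\delta d_\delta<\infty$, let $\delta'_T=\min\{\frac12,\inf\{\delta>0:K\min(K,s_\delta)\le\delta^2T\}\}$. Then*
$$\Omega(\delta'_TT)\le R^*(T)\le O\big(\sqrt{\bar d}\,\delta'_TT\log^{5/2}T\big).$$

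*Proof:* Both $d_\delta$ and $s_\delta$ are nonincreasing in $\delta$. The class contains the constants, so $d_\delta\ge1$ for $\delta\le1/2$, while $d_\delta=0$ for $\delta>1/2$. Apply Theorem 3 at half the critical scale ($\delta_T$ or $\delta'_T$), and Theorem 2 at twice that scale. If the critical scale is at least $1/4$, use $R^*(T)\le T$ in place of Theorem 2. The criterion for sublinear regret follows from the two theorems with $\delta$ fixed. ∎

## V. Examples

Table I evaluates the bounds for four classes, all closed under recalibration. Each arm has its own unknown curve. In the first three rows the rates are capped at $T$. In the last row $K$ and $p$ are fixed.

TABLE I. MINIMAX REGRET

| Success curves | Independent statuses (up to logarithms) | Shared status |
|---|---|---|
| Nondecreasing on $\mathbb R$ | $\sqrt{KT}$ | $\Omega(T^{2/3})$ |
| Unimodal on $\mathbb R$ | $K\sqrt T$ | $\Omega(T^{2/3})$ |
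| $g(\langle a,x\rangle)$ on $\mathbb R^p$, with $g$ nondecreasing and $p\ge2$ | $K\sqrt{pT}$ | $\Omega(T^{2/3})$ |
| On $[0,1]^{1+p}$, nondecreasing in the first coordinate and 1-Lipschitz in the others (sup norm) | $T^{\frac{p+1}{p+2}}$ | $\Omega\big(T^{\frac{p+2}{p+3}}\big)$ |

In the first row, $d_\delta=s_\delta=1$ for $\delta\le1/2$. This baseline case contains the model of [1]. With $Y=X$, it also recovers the rate of [6] up to logarithms. In the second row, superlevel sets are intervals, so $d_\delta=2$ and $s_\delta=\infty$ for $\delta\le1/2$. Allowing one unknown peak per arm thus costs a factor of $\sqrt K$.

In the third row, superlevel sets are halfspaces, so $d_\delta\le p+1$ and Theorem 2 gives $\tilde O(K\sqrt{pT})$. For the lower bound, take $K$ distinct unit vectors in each of $\lfloor p/2\rfloor$ orthogonal planes. Form one group for each arm and plane. Given $H$, let $a_i$ be the sum of the vectors chosen for arm $i$. The curve $\frac12+\zeta\,\mathbb 1(\langle a_i,x\rangle\ge1)$ is raised on exactly those vectors. Lemma 5 with $n=K\lfloor p/2\rfloor$ matches the upper bound in $K$, $p$ and $T$ simultaneously.

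In the last row, partition the Lipschitz coordinates into cubes of side at most $\delta$. Of two points in one cube, the one with the smaller first coordinate cannot have a value $2\delta$ above the other. Hence $d_\delta\le\lceil1/\delta\rceil^p$. Conversely, a grid of spacing $2\delta$ in these coordinates is shattered around $\frac12$. Thus $d_\delta=\Theta(\delta^{-p})$, and Corollary 1 gives the rate. The monotone coordinate does not affect the exponent.

For the last column, cut the first coordinate into $\lfloor1/(2\delta)\rfloor$ slabs, indexed by $k\ge0$. On slab $k$, shatter the same grid with values in $[2k\delta,2(k+1)\delta]$. This shows that $\mathrm{fat}_\delta=\Omega(\delta^{-p-1})$, and Theorem 3(c) gives the stated bound. The case $p=0$ gives the first row, whose hard instances also embed in the second and third rows.

## VI. Conclusion

With independent arms, learning to search and select from two-level feedback requires only that the success curves be simple at each single level. For classes that are closed under recalibration, or are convex and contain the constants, the level dimension determines both learnability and the minimax rate in $T$ up to logarithms. For recalibration-closed classes of bounded level dimension, the star number determines the rate in $K$ as well. Two questions remain open. Algorithm 1 is not computationally efficient. Moreover, even for recalibration-closed classes, the general bounds can differ by a factor of $\sqrt{\min(K,d_\delta,s_\delta)}$ beyond logarithms.
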